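# Certifying Team-Maxmin Equilibria with Best-Response Oracles: The Optimal Stopping Condition and Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Strategy Generation (ISG) solves a large game by growing a restricted game. Zhang & An (2020) gave two ISG algorithms, ISGT and CISGT, that converge to a Team-Maxmin Equilibrium (TME), and showed that three relaxations of their stopping conditions fail. We determine how far such algorithms can be improved for $t\ge2$ team members and $K\ge2$ adversary actions. In our model, team actions are discovered only through best-response oracles, and the cost is the number of team actions placed in the restricted game. Oracle calls and computation are free. First, we give a condition that is necessary and sufficient for stopping. It shows that every correct algorithm must sometimes generate almost a $1-1/t$ fraction of the team's actions, even when the equilibrium uses a vanishing fraction. Second, we design an algorithm whose cost on every nondegenerate game is within a factor
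$$\rho=t\,(2^{t-1}+K-2)$$
of the cost of any correct algorithm. ISGT and CISGT have no bounded factor, already for $t=K=2$. Third, we prove that no deterministic algorithm has a factor below $\rho$, and no zero-error randomized algorithm has one below $(\rho+1)/2$. Finally, for payoffs in $[0,1]$ and unrestricted $K$, we show that the optimal factor relative to certificates with margin $\gamma\le1/8$ is $\Theta(t/\gamma)$.

## 1. Introduction

Many games have too many actions to write down but admit best-response oracles. In two-player zero-sum games, Incremental Strategy Generation (ISG) exploits this by solving a restricted game and adding best responses to it (McMahan et al., 2003). It may stop as soon as neither player has a profitable deviation, because all equilibria have the same value.

This paper concerns a team whose members randomize independently against one adversary. Here equilibria have different values, and the goal is the best one for the team, the Team-Maxmin Equilibrium (TME) (von Stengel & Koller, 1997). Zhang & An (2020) showed that the usual stopping condition can return a poor equilibrium. Their algorithm ISGT keeps adding every joint action that exceeds the current value against some action of the restricted adversary. Its variant CISGT also starts from a correlated solution and stops if the correlated value is attained. They proved that three natural relaxations of the conditions in ISGT are incorrect.

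These results leave two questions open. What is the weakest correct stopping condition? And how close can one algorithm come to the smallest restricted game at which stopping is possible? The size of this game matters because it determines the dimension of the nonconvex program solved in each iteration.

We answer both questions for algorithms that discover team actions only through best-response oracles. We charge for the team actions placed in the restricted game, and not for oracle calls or computation. First, we define the *delegation value* of a restricted game and prove that an algorithm may stop exactly when this value equals the restricted TME value (Theorem 1). This yields a nearly tight worst-case bound (Theorem 2). Second, for $t\ge2$ team members and $K\ge2$ adversary actions, we give an algorithm that is within a factor $\rho=t(2^{t-1}+K-2)$ of every correct algorithm on every nondegenerate game (Theorem 3). Almost all games are nondegenerate. Third, we construct games showing that $\rho$ is exactly optimal for deterministic algorithms (Theorem 4 and Corollary 1). Finally, for payoffs in $[0,1]$, we remove both $K$ and $2^t$ from the factor by comparing with certificates that have a margin, and we prove a lower bound of the same order (Theorems 5 and 6).

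## 2. Related Work

The closest work is that of Zhang & An (2020). Their Propositions 3–5 exclude three particular stopping conditions, while our Theorem 1 characterizes all correct ones in the oracle model. Their counterexamples remain valid, but their conditions can be weakened in another way, with unbounded savings. Basilico et al. (2017) compare the TME value with the larger Correlated TME (CTME) value. The delegation value interpolates between the two. Hardness results for team games (Hansen et al., 2008; Anagnostides et al., 2026) concern running time, whereas our lower bounds concern information and are unconditional.

For two players, Zhang & Sandholm (2024) prove exponential lower bounds for the double oracle algorithm. Zhang & Sandholm (2020) introduce certificates for Nash equilibria of partially explored game trees, and expand the support of an optimistic solution. In their black-box model, the work can be exponential in the size of the smallest certificate. Our algorithm also expands an optimistic solution, but it must certify the global optimum of a nonconvex problem.

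We use several ideas from other areas. Instance optimality, the exclusion of "wild guesses", and lower bounds from parallel lists come from Fagin et al. (2003). Adding a small set that must meet every certificate is the witness-set method of Bruce et al. (2005). The credit scheme in Section 6 follows Bar-Yehuda & Even (1981). A mediator who plays for whichever players delegate to it appears in Monderer & Tennenholtz (2009), where it serves to stabilize outcomes. Here it describes exactly what the oracles cannot rule out.

## 3. Preliminaries

A game $G$ has a team $T=\{1,\dots,t\}$ with finite action sets $A_i$, and an adversary with actions $[K]=\{1,\dots,K\}$. Throughout, $t,K\ge2$. The team receives $u_k(a)$ when it plays $a\in A=\prod_iA_i$ and the adversary plays $k$. For a distribution $z$ on $A$, let
$$\mathrm{val}(z)=\min_k\ \mathbb E_{a\sim z}\,u_k(a).$$
The TME value $v$ is the maximum of $\mathrm{val}$ over product distributions, and a maximizer is a *team-maxmin profile*. Every such profile extends to a Nash equilibrium, called a TME, by a linear program for the adversary's strategy (von Stengel & Koller, 1997). We therefore only seek the team's profile. The CTME value is the maximum of $\mathrm{val}$ over all distributions.

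A *restricted game* $R$ consists of sets $R_i\subseteq A_i$ of *generated* actions. We treat actions of different players as distinct and view $R$ as a set of size $|R|=\sum_i|R_i|$. Write $O_i=A_i\setminus R_i$. For $S\subseteq T$, write $O_S=\prod_{i\in S}O_i$ and $R_{-S}=\prod_{i\notin S}R_i$. Let $v(R)$ be the TME value when the team is confined to $R$, with $v(R)=-\infty$ if some $R_i$ is empty. The adversary is never restricted.

An *ISG algorithm* knows $t$ and $K$, but not the sets $A_i$ or their sizes. Its input may name some initial actions. Starting from $R=\emptyset$, it may repeat the following operations.

1. **Read** the payoffs of any joint action consisting of generated actions.
2. **Query** a nonempty coalition $S$ and a distribution $\pi$ on $R_{-S}\times[K]$. The oracle returns a $b\in O_S$ maximizing $\mathbb E_{(a,k)\sim\pi}u_k(b,a)$, together with its *slice* $u_b=(u_k(b,a))_{a\in R_{-S},k\in[K]}$, or reports that $O_S$ is empty. Each $A_i$ is ordered, and ties are broken lexicographically.
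3. **Generate** an action that was named in the input or in an answer.

It finally outputs a product distribution on generated actions, and its *cost* is the final $|R|$. It is *$\epsilon$-correct* if on every game it halts with an output of value at least $v-\epsilon$, and *correct* if $\epsilon=0$. Algorithms are deterministic unless stated otherwise. A zero-error randomized algorithm is a distribution over algorithms with the required correctness.

ISGT and CISGT fit this model. An individual best response needs one query with $S=\{i\}$. The best joint action outside the restricted game is found by trying every $S$ and every $a\in R_{-S}$. Repeating this search implements their step that adds all joint actions above a threshold. Since queries and adversary actions are free, our lower bounds also hold when these are charged.

## 4. Stopping ISG in Multiplayer Games

This section defines an upper bound on the TME value and shows that no better bound can be deduced from the oracles. We then use it to measure the limitations of ISGT and CISGT, and of ISG in the worst case.

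### 4.1. The Delegation Value

A *plan* for $R$ consists of two parts:

- for each player, a distribution $\xi_i$ on $R_i\cup\{*\}$, with $\xi_i(*)=0$ if $O_i=\emptyset$;
- for each nonempty $S$ with $O_S\neq\emptyset$, a distribution $\mu_S$ on $O_S$.

The players draw from the $\xi_i$ independently. A player who draws an action plays it, and a player who draws $*$ *delegates*. A mediator sees only the set $S$ of delegating players and draws their joint action from $\mu_S$.

Let $D(R)$ be the compact set of distributions on $A$ obtained in this way. We also call its members plans. The *delegation value* is
$$V(R)=\max_{z\in D(R)}\mathrm{val}(z).$$
We write $q_R(z)$ for the probability that $z$ uses some action outside $R$.

**Lemma 1.** *Let $R\subseteq R'$.*

*(a) $D(R')\subseteq D(R)$.*

*(b) $D(R)$ contains every product distribution, and every $z\in D(R)$ with $q_R(z)=0$ is a product distribution.*

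*(c) If $z\in D(R)$ uses no action of $R'\setminus R$, then $z\in D(R')$.*

*(d) In a plan for $R$, the joint law of the other players' actions, given that player $i$ plays $a_i\in R_i$, does not depend on $a_i$.*

*Proof.* (a) Take a plan for $R'$ and replace each draw in $R'\setminus R$ by $*$. The modified draws are independent. Condition on them, and let $S$ be the set of stars. The original draws of the players in $S$ are independent of the other draws, and the original mediator acts on a subset of $S$. Hence the joint action of $S$ lies in $O_S$ and has a law depending only on $S$. Take this law as $\mu_S$.

(b) When all actions are generated, the plans are exactly the product distributions, so (a) gives the first claim. If $q_R(z)=0$, nobody delegates.

(c) Every $\mu_S$ used with positive probability is supported outside $R'$. Keep these and $\xi$, and choose the remaining $\mu_S$ arbitrarily.

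(d) The other players' draws are independent of player $i$'s draw, and the mediator does not see $a_i$. □

Thus $v(R)\le v\le V(R)$. As $R$ grows from the empty set to the full game, $V(R)$ decreases from the CTME value to $v$.

### 4.2. The Weakest Stopping Condition

We first show that $V(R)$ can be computed without generating more actions. The argument is the linear support method of Cheng (1988).

**Lemma 2.** *Suppose $O_S$ and $R_{-S}$ are nonempty. Finitely many queries produce a set $B_S\subseteq O_S$ such that every slice $u_b$, $b\in O_S$, is coordinatewise at most a convex combination of slices from $B_S$.*

*Proof.* For $B\subseteq O_S$, let $\varphi_B(\pi)=\max_{b\in B}\langle\pi,u_b\rangle$. Start with $B$ consisting of one answer. Divide the simplex of distributions $\pi$ into polytopes on which $\varphi_B$ is linear, and query all their vertices. If an answer exceeds $\varphi_B$, add it to $B$ and repeat. This ends because $O_S$ is finite.

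At the end, $\varphi_{O_S}=\varphi_B$ at all vertices, so convexity gives $\varphi_{O_S}\le\varphi_B$ everywhere. Hence $\min_\pi\max_{b'\in B}\langle\pi,u_{b'}-u_b\rangle\ge0$ for every $b\in O_S$. The minimax theorem gives the convex combination. □

If $R_{-S}$ is empty, then $S$ is never the delegating set. So some optimal plan uses only the sets $B_S$, and it can be found from known payoffs. As in ISGT, we assume that the resulting program is solved exactly. For fixed $\xi$ it is a linear program in $\mu$, so its nonconvex part has at most $|R|+t$ variables.

**Theorem 1.** *Let $\epsilon\ge0$. The condition*
$$V(R)\le v(R)+\epsilon\tag{1}$$
*can be tested with finitely many queries. If it holds, every team-maxmin profile of $R$ has value at least $v-\epsilon$. Conversely, on every game, every $\epsilon$-correct ISG algorithm stops at a restricted game satisfying (1).*

*Proof.* The first two claims follow from Lemma 2 and $v\le V(R)$.

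For the converse, suppose the algorithm stops on $G$ at $R$, and let $(\xi,\mu)$ be an optimal plan for $R$. Form a game $G'$ by giving each player with $O_i\ne\emptyset$ one new action $*$, placed last in the order. When exactly the players in $S$ use their new actions, define
$$u_k(*_S,a_{-S})=\sum_{b\in O_S}\mu_S(b)\,u_k(b,a_{-S})\qquad\text{for all }a_{-S}\in\prod_{i\notin S}A_i.\tag{2}$$
In $G'$, the profile $\xi$ is an ordinary product distribution, and its value is $V(R)$.

We show by induction that the algorithm has the same run on $G'$ as on $G$. Consider a query made at some $R'\subseteq R$. Only players with ungenerated actions received a new action, so reports of emptiness do not change. Suppose a maximizer in $G'$ contains stars. By (2), its slice is a convex combination of slices obtained by replacing the stars with old actions outside $R$. These joint actions are eligible answers at $R'$, so one of them is also a maximizer. It is lexicographically earlier. Therefore the oracle never returns a star, and its answer is the same as in $G$.

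The output on $G'$ thus has value at most $v(R)$, while the TME value of $G'$ is at least $V(R)$. Correctness on $G'$ gives (1). □

We call $R$ a *certificate* if $V(R)=v(R)$, that is, if some optimal plan has $q_R=0$. A certificate is *strict* if every optimal plan has $q_R=0$. Let $\sigma(G)$ and $\sigma^+(G)$ be the smallest sizes of a certificate and a strict certificate. The full game is a strict certificate. By Theorem 1, **every correct algorithm has cost at least $\sigma(G)$.**

A game is *nondegenerate* if all its certificates are strict. In that case $\sigma=\sigma^+$.

**Proposition 1.** *For fixed action sets, the degenerate games have Lebesgue measure zero.*

*Proof.* Fix $R$, and consider the line of games obtained by adding $\tau\in\mathbb R$ to every payoff involving an action outside $R$. Along this line, $v(R)$ is constant and the value of a plan $z$ changes by $\tau q_R(z)$. If $R$ is a non-strict certificate at $\tau$, it is therefore not a certificate at any $\tau'>\tau$. So the set of games for which $R$ is a non-strict certificate meets each such line at most once. This set is semialgebraic, hence measurable, and it is null by Fubini's theorem. There are finitely many $R$. □

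In degenerate games, $\sigma$ may be far below what any algorithm can achieve. Let $t=K=2$. Give each player $N$ copies of action 1, $N$ copies of action 2, and a last action 3 that is not named in the input. Matching on 1, 2 or 3 gives the payoff vector $(1,0)$, $(0,1)$ or $(\frac12,\frac12)$, and any other pair gives $(0,0)$. The only team-maxmin profile is $(3,3)$. It attains the CTME value, so $\sigma=2$. However, the oracle does not return action 3 until all $N$ copies of some action have been generated.

### 4.3. Limitations of ISGT and CISGT

The next result shows that the conditions of Zhang & An (2020) can be much more demanding than (1).

**Proposition 2.** *For every $m\ge3$, there is a game with $t=K=2$, $m$ actions per team member, and $\sigma=\sigma^+=4$, on which ISGT and CISGT generate all $2m$ team actions from every initialization.*

*Proof.* Let $u(1,1)=(1,0)$, $u(2,2)=(0,1)$ and $u(1,2)=u(2,1)=(0,0)$. Every other joint action gives $(1,-3)$.

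Take $R_1=R_2=\{1,2\}$. A plan with $q_R=q$ has payoff vector $(1-q)(\alpha,\beta)+q(1,-3)$, where $\alpha=pp'$ and $\beta=(1-p)(1-p')$ for some $p,p'\in[0,1]$. By Cauchy–Schwarz, $\sqrt\alpha+\sqrt\beta\le1$. If the plan has value at least $\frac14$, then its second coordinate forces $q<\frac14$, and
$$1-q\ \ge\ \Big(\sqrt{\tfrac14-q}+\sqrt{\tfrac14+3q}\Big)^2\ \ge\ \tfrac12+2q+2\big(\tfrac14-q\big)=1.$$
So $q=0$, and then $p=p'=\frac12$. Hence $v=\frac14$, $R$ is a strict certificate, and the unique team-maxmin profile uses all four of its actions.

Both algorithms return a TME (Zhang & An, 2020, Theorems 4 and 7). In it, the adversary plays action 1 with positive probability, since otherwise player 1 would deviate to action 2. The CTME value is at least $\frac12$, so the exits of CISGT based on that value are never used. Before any other exit, the algorithms add all joint actions that exceed the returned value $\frac14$ against some restricted adversary action. These include every joint action with payoff $(1,-3)$. □

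### 4.4. The Difficulty of Stopping Early

In the worst case, however, the possible saving is only about one player's action set.

**Theorem 2.** *Every game with $m$ actions per team member has $\sigma\le(t-1)m+K$. If $K$ divides $m$, there is such a game that has a TME using $K$ actions per member and*
$$\sigma\ge(t-1)m-(t-2)m/K.$$

*Proof.* Fix a team-maxmin profile. Given the others' strategies, player $t$ faces a matrix game with $K$ columns, so its strategy can be chosen to use at most $K$ actions, as in Hansen et al. (2008). Generate these and all actions of the other players. Only player $t$ can delegate, so every plan is a product distribution and $V(R)=v=v(R)$.

For the lower bound, give each player $m/K$ actions of each type $k\in[K]$. Let $u_k(a)=1$ if all players use type $k$, and $u_k(a)=0$ otherwise. Under any product distribution, the AM–GM inequality bounds the product of the $K$ expected payoffs by $K^{-Kt}$. So $v=K^{-t}$, attained by choosing types uniformly.

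Let $R$ be a certificate, and let $U_i$ be the set of types of which player $i$ has an ungenerated action. We claim that if $|U_i|\ge2$, then $U_i\cap U_j=\emptyset$ for every $j\ne i$.

Otherwise, take distinct $k,k'\in U_i$ with $k\in U_j$. Enlarge $R$ to contain everything except one action for each of $(i,k)$, $(i,k')$ and $(j,k)$. Let all players except $i$ choose types uniformly, with $j$ delegating to obtain type $k$. Player $i$ delegates with probability $1$ if $K=2$. If $K>2$, it delegates with probability $3/(2K)$ and divides the rest equally among the other $K-2$ types. The mediator gives $i$ type $k$ when $j$ also delegates, and type $k'$ otherwise. Every coordinate of the payoff then exceeds $K^{-t}$. By Lemma 1(a), $V(R)>v$, which proves the claim.

Thus the sets $U_i$ of size at least two are disjoint from all the others. If there are none, then $\sum_i|U_i|\le t$. If they cover all types, the sum is $K$. Otherwise it is at most $(K-1)+(t-1)$. In every case at most $(K+t-2)m/K$ of the $tm$ actions are ungenerated. □

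Taking $m=K^2$ with $K$ large, every correct algorithm generates a $1-1/t-o(1)$ fraction of the team's actions, although a TME uses only a $1/K$ fraction.

## 5. The Delegation Based ISG (DISG)

Proposition 2 and Theorem 2 suggest comparing algorithms game by game. We first design an algorithm with competitive ratio $\rho=t(2^{t-1}+K-2)$, and then show that this ratio cannot be improved.

### 5.1. Converging to a TME within a Factor $\rho$

**Lemma 3.** *For every $R$, one can compute an optimal plan that uses at most $\rho$ ungenerated actions.*

*Proof.* For a plan, let $\mathcal S$ be the family of nonempty sets that are the delegating set with positive probability, and let $J=\sum_{S\in\mathcal S}|\mathrm{supp}\,\mu_S|$. Among optimal plans using only the sets $B_S$ of Lemma 2, choose one minimizing $J$.

Suppose every player delegates with probability 0 or 1. Then $|\mathcal S|\le1$, and the mediator faces a matrix game with $K$ columns. So $J\le K$, and at most $tK\le\rho$ ungenerated actions are used.

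Otherwise, some player $i$ has $p=\xi_i(*)\in(0,1)$. Fix the other $\xi_j$ and the law of $i$'s action given that it does not delegate. For $S\in\mathcal S$ and $b\in\mathrm{supp}\,\mu_S$, put $y_{S,b}=p\,\mu_S(b)$ if $i\in S$, and $y_{S,b}=(1-p)\mu_S(b)$ otherwise. Then
$$\sum_by_{S,b}=\begin{cases}p&i\in S\\1-p&i\notin S\end{cases}\qquad(S\in\mathcal S).\tag{3}$$
Every solution of (3) with $y\ge0$ and $p\in[0,1]$ defines a plan, whose payoff vector is affine in the $J+1$ variables $(p,y)$.

Suppose $J\ge|\mathcal S|+K-1$. Then some nonzero direction preserves (3) and changes all $K$ payoffs by the same amount, because these requirements are only $|\mathcal S|+K-1$ homogeneous equations. Small steps are feasible in both senses, so by optimality the common change is zero.

Orient the direction so that $p$ does not increase. By (3), some $y_{S,b}$ decreases. Move until the first $y_{S,b}$ vanishes. Along the way $p$ stays nonnegative, since it is a sum of entries of $y$. We obtain an optimal plan with smaller $J$, a contradiction.

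Hence $J-|\mathcal S|\le K-2$, and the number of ungenerated actions used is at most
$$\sum_{S\in\mathcal S}|S|\,|\mathrm{supp}\,\mu_S|\ \le\ \sum_{S\subseteq T}|S|+t\,(J-|\mathcal S|)\ \le\ t2^{t-1}+t(K-2).\qquad\square$$

**Algorithm 1** The Delegation Based ISG (DISG)

1. $R\leftarrow\emptyset$.
2. Compute an optimal plan $z$ for $R$ as in Lemma 3.
3. If $q_R(z)=0$, return $z$.
4. Generate every action used by $z$, and go to Line 2.

**Theorem 3.** *DISG is correct. On every game $G$, it performs at most $\sigma^+(G)+1$ iterations and has cost at most $\rho\,\sigma^+(G)$.*

*Proof.* By Lemma 1(b), a returned plan is a product distribution with value $V(R)\ge v$. So it is a team-maxmin profile.

Let $R^*$ be a smallest strict certificate. We claim that each execution of Line 4 generates an action of $R^*$. Otherwise $z$ uses no action of $R^*\setminus R$, and Lemma 1(c) and (a) give $z\in D(R\cup R^*)\subseteq D(R^*)$. Since $\mathrm{val}(z)\ge v=V(R^*)$, the plan $z$ is optimal for $R^*$. By strictness, it uses only actions of $R^*$. But it uses an action outside $R$, which then lies in $R^*\setminus R$, a contradiction.

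So Line 4 is executed at most $|R^*|$ times, and each execution generates at most $\rho$ actions. □

On the game of Proposition 2, DISG therefore generates at most 16 actions for every $m$.

### 5.2. Limitations of Every ISG Algorithm

We build a game with $\rho$ lists of actions, such that stopping requires exhausting one list and any list will do. We then shorten one list. An algorithm cannot tell which list is short until it reaches the end of that list.

Formally, a *list* is a set of actions of one player with identical payoffs, none of them named in the input.

**Lemma 4.** *Let a game $H$ have disjoint lists of length $r\ell$, partitioned into $r$ groups. Let $H_g$ be obtained by cutting each list in group $g$ to its first $\ell$ members. Suppose a deterministic ISG algorithm generates an entire list on $H$. Then its costs on $H_1,\dots,H_r$, in increasing order, are at least $\ell,2\ell,\dots,r\ell$.*

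*Proof.* By the tie-breaking rule, the oracle only returns the first ungenerated member of a list. So each list is generated in order. Say that group $g$ is *reached* when the $\ell$-th member of one of its lists is generated in the run on $H$.

Until then, every answer given in $H$ is available in $H_g$, and so it is also the answer in $H_g$. The two runs therefore agree up to and including the step that reaches $g$. The $j$-th group to be reached is reached at cost at least $j\ell$. If $g$ is never reached, the runs agree throughout and the cost is at least $r\ell$. □

**Theorem 4.** *For all $t,K\ge2$ and $\ell\ge1$, there are nondegenerate games $H_1,\dots,H_\rho$ with $\sigma^+(H_g)\le\ell+2t$ such that:*

- *every correct deterministic ISG algorithm has cost at least $\rho\ell$ on one of them;*
- *every zero-error randomized ISG algorithm has expected cost at least $(\rho+1)\ell/2$ on one of them.*

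*Proof.* **The games.** The *labels* are the nonempty proper subsets $S\subsetneq T$ and the pairs $(T,k)$ for $k\in[K-1]$. Write $S(\lambda)$ for the set of players in label $\lambda$. Each player $i$ has two actions $s$ and $0$, both named in the input. It also has one list of actions labelled $\lambda$ for each $\lambda$ with $i\in S(\lambda)$. The number of lists is
$$(t2^{t-1}-t)+t(K-1)=\rho.$$
In $H$, every list has length $\rho\ell$ and forms its own group. This defines the action sets of $H_1,\dots,H_\rho$.

A joint action has *pattern* $\lambda$ if the players in $S(\lambda)$ use label $\lambda$ and all others play $0$. It has pattern $\emptyset$ if everyone plays $0$. A joint action without $s$ that has no pattern is a *mismatch*. Put $\lambda_k=(T,k)$ for $k<K$, and $\lambda_K=\emptyset$. Let $\delta=2^{-t}/(2K)$ and $M=4\delta^{-2t}$. For a number $\eta\in[\delta,2\delta]$, define
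$$u_k(a)=\begin{cases}0&\text{if everyone plays }s,\\-1&\text{if some but not all play }s,\\\mathbf 1[a\text{ has pattern }\lambda_k]-M\,\mathbf 1[a\text{ is a mismatch}]-\eta&\text{if nobody plays }s.\end{cases}$$

For a plan, let $P(\lambda)$ be the probability of pattern $\lambda$ and $F$ the probability of a mismatch. For each $R$ containing every player's $s$, define
$$c_R=\max\ \min_k\big(P(\lambda_k)-MF\big),$$
where the maximum is over plans for $R$ that never use $s$. These numbers do not depend on $\eta$. Choose $\eta$ different from the finitely many values $c_R$ arising in $H,H_1,\dots,H_\rho$. Steps 1–3 apply to each of these games.

**Step 1: if $c_R<\eta$, then $R$ is a strict certificate, $v=0$, and the only optimal plan is for everyone to play $s$.**

Take a plan, and let $E$ be the event that nobody plays $s$. Suppose $E$ has positive probability. Since $s$ is generated, conditioning on $E$ conditions each $\xi_i$ separately and gives another plan. Some coordinate of its payoff is at most $c_R-\eta<0$. Payoffs outside $E$ are nonpositive, so the original plan has negative value. If $E$ has probability zero, the value is negative unless everyone plays $s$ with probability one, in which case it is zero.

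**Step 2: if $R$ contains every $s$, every $0$, and one entire list, then $c_R<\delta\le\eta$.**

Let the list belong to player $i$ and have label $\lambda$. Suppose a plan avoiding $s$ has $P(\lambda_k)-MF\ge\delta$ for all $k$.

Since $P(\emptyset)\ge\delta$ and $P((T,1))\ge\delta$, each player plays $0$ with probability between $\delta$ and $1-\delta$. These events are independent, because $0$ is generated. So each $S\subseteq T$ is the set of players not playing $0$ with probability at least $\delta^t$. For a nonempty $S\ne T$, the outcome is then pattern $S$ or a mismatch. The patterns $(T,k)$ have probability at least $\delta$. Hence every pattern has probability at least $\theta=\delta^t-F$.

Assume $\theta>0$. Player $i$ then plays $0$ with probability at least $\theta$, and uses its list $\lambda$ with probability at least $\theta$. By Lemma 1(d), the other players have the same conditional law $\nu$ in both cases. We distinguish two cases.

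- If $|S(\lambda)|\ge2$, let $Y$ be the set of the others' joint actions that complete pattern $\lambda$. Then $\nu(Y)\ge\theta$. A member of $Y$ combined with $i$ playing $0$ is a mismatch.
- If $S(\lambda)=\{i\}$, choose $j\ne i$ and let $Y$ be the set of the others' joint actions that complete pattern $\{j\}$. Then $\nu(Y)\ge\theta$. A member of $Y$ combined with $i$ using label $\lambda$ is a mismatch.

In both cases $F\ge\theta^2$. Now either $F\ge\delta^t/2$ or $\theta>\delta^t/2$, and each gives $F\ge\delta^{2t}/4$. So $MF\ge1$, which contradicts $P(\lambda_k)-MF\ge\delta$.

**Step 3: if $R$ contains no entire list, then $V(R)>0$.**

By Lemma 1(a), we may assume that every $0$ is generated. Let each player play $0$ or delegate, each with probability $\frac12$. If $S\ne T$ delegates, the mediator uses label $S$. If $T$ delegates, it uses $(T,k)$ with $k$ uniform in $[K-1]$. Then $F=0$, and every $P(\lambda_k)\ge2^{-t}/(K-1)>2\delta\ge\eta$.

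**Conclusion.** Steps 1 and 2 give $v=0$ and $\sigma^+(H_g)\le\ell+2t$. They also show that everyone playing $s$ is the only team-maxmin profile. Any certificate $R$ therefore contains every $s$ and has $c_R\le\eta$. By the choice of $\eta$ we have $c_R<\eta$, so $R$ is strict. The games are thus nondegenerate.

By Step 3 and Theorem 1, every correct algorithm generates an entire list on $H$. By Lemma 4, its largest cost on the games $H_g$ is at least $\rho\ell$, and its average cost is at least $(\rho+1)\ell/2$. Taking expectations of the average gives the randomized bound. □

**Corollary 1.** *On every nondegenerate game, the cost of DISG is at most $\rho$ times the cost of any correct ISG algorithm. No correct deterministic ISG algorithm has this property with a factor below $\rho$, even allowing an additive constant depending on $t$ and $K$. No zero-error randomized one has it, in expectation, with a factor below $(\rho+1)/2$.*

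*Proof.* The first claim follows from Theorems 1 and 3. For the others, it suffices to give, for each $g$, a correct algorithm with cost $\ell+2t$ on $H_g$, and then let $\ell\to\infty$ in Theorem 4.

Let the short list belong to player $i$ and have label $\lambda$. Generate the actions named in the input. Then repeat the following $\ell$ times: query $S(\lambda)$ against the others playing $0$, and generate player $i$'s part of the answer. In this query the adversary plays $k$ if $\lambda=(T,k)$, and any action otherwise. On $H_g$ each answer has pattern $\lambda$, so this generates the short list. On other games, skip any step that is unavailable.

Finally, continue as DISG from the current $R$. The resulting algorithm is correct on all games. On $H_g$ it generates nothing more, because $R$ is already a strict certificate. □

## 6. Games with Many Adversary Actions

The factor $\rho$ is large when the adversary has many actions, as in network security games. This section shows that the dependence on $K$ and $2^t$ is caused by certificates with small margins. Payoffs now lie in $[0,1]$. The construction (2) preserves this range, so Theorem 1 holds within this class.

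For $\gamma>0$, we say that $R$ is a *certificate with margin $\gamma$* if
$$\mathrm{val}(z)+\gamma\,q_R(z)\le v(R)\qquad\text{for all }z\in D(R).\tag{4}$$
Equivalently, $R$ remains a certificate when all payoffs involving ungenerated actions are raised by $\gamma$. Let $\sigma_\gamma(G)$ be the smallest size of such a certificate.

Algorithm 2 generates an action only after optimal plans have put enough probability on it. Here $z(e)$ is the probability that $z$ uses action $e$.

**Algorithm 2** DISG with Credits

1. $R\leftarrow\emptyset$. Every action has credit $0$.
2. Compute an optimal plan $z$ for $R$ using Lemma 2.
3. If $q_R(z)=0$, return $z$.
4. Raise the credit of each ungenerated action $e$ at rate $z(e)$, until one of these credits reaches $1$.
5. Generate the actions whose credit reached $1$, and go to Line 2.

**Theorem 5.** *Algorithm 2 is correct. On every game with payoffs in $[0,1]$, and simultaneously for all $\gamma>0$, its cost is at most $t(1+1/\gamma)\,\sigma_\gamma(G)$.*

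*Proof.* Every iteration but the last generates an action, so the algorithm halts. Its output is optimal as in Theorem 3.

Let $R^*$ satisfy (4). In an iteration with $q=q_R(z)>0$, let $h$ be the probability that $z$ uses an action of $R^*\setminus R$. We modify $z$ into a plan $z'$ for $R\cup R^*$, as follows.

- If player $i$ has an action outside $R\cup R^*$, fix one. The mediator substitutes it whenever it would have given $i$ an action in $R^*$.
- If player $i$ has no such action, it plays a fixed action whenever it would have delegated.

A delegation by a player of the second kind always leads to an action in $R^*\setminus R$ under $z$. So $z$ and $z'$ can be coupled to agree whenever $z$ avoids $R^*\setminus R$. Therefore
$$\mathrm{val}(z')\ge\mathrm{val}(z)-h\ge v-h,\qquad q_{R^*}(z')\ge q-h.$$
By Lemma 1(a), $z'\in D(R^*)$. Then (4) gives $v-h+\gamma(q-h)\le v$, that is, $q\le(1+1/\gamma)h$.

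In Line 4, the total credit grows at rate at most $tq$, and the credit of $R^*$ grows at rate at least $h$. No credit exceeds 1, so the final total is at most $t(1+1/\gamma)|R^*|$. Every generated action has credit 1. □

The order $t/\gamma$ is optimal, even for algorithms that may return an approximate solution.

**Theorem 6.** *Let $0\le\epsilon<\gamma\le\frac18$, $\ell\ge1$ and $K=2\lfloor1/(8\gamma)\rfloor$. For every $\epsilon$-correct ISG algorithm, deterministic or zero-error randomized, there is a game with $K$ adversary actions, payoffs in $[0,1]$ and $\sigma_\gamma\le2\ell+t$ on which its expected cost is at least $t\ell/(32\gamma)$.*

*Proof.* Let $d=K/2\ge1/(16\gamma)$ and $\eta=1/(4d)\ge2\gamma$. Each player has an action $s$, which is a type of its own, and a list of $td\ell$ actions of each type $k\in[K]$. The payoff is zero if everyone plays $s$. Otherwise,
$$u_k(a)=\mathbf 1[\text{all use type }k]-\mathbf 1[\text{not all use the same type}]-\eta.$$
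The map $u\mapsto(u+1+\eta)/2$ puts the payoffs in $[0,1]$ and halves all differences. We work before this rescaling. For each player $i$ and $j\in[d]$, the lists of $i$ of types $k=2j-1$ and $k'=2j$ form a group. This gives a game $H$ with $td$ groups, and games $H_g$ as in Lemma 4.

In any of these games, let $R^*$ consist of every $s$ and the two lists of one such group. Take a plan $z$ for $R^*$, in which player $i$ uses types $k$ and $k'$ with probabilities $\alpha$ and $\alpha'$. Let $\beta$ and $\beta'$ be the probabilities that all other players use type $k$ and type $k'$, respectively, under the law in Lemma 1(d). Set them to zero if $i$ always delegates.

All players use type $k$ with probability $\alpha\beta$, and type $k'$ with probability $\alpha'\beta'$. The types differ with probability at least
$$\alpha\beta'+\alpha'\beta\ \ge\ 2\sqrt{\alpha\beta\,\alpha'\beta'}\ \ge\ \min(\alpha\beta,\alpha'\beta').$$
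Using adversary action $k$ or $k'$, we get
$$\mathrm{val}(z)\le-\eta\Pr[\text{not everyone plays }s]\le-\eta\,q_{R^*}(z).$$
So $v=0$ and $R^*$ has margin $\eta$. After rescaling, $\sigma_\gamma(H_g)\le2\ell+t$.

If $R$ contains no entire list, everyone can delegate while the mediator picks a common type uniformly from $[K]$. This plan has value $1/(2d)-\eta=\eta$. After rescaling, $V(R)\ge v+\gamma>v(R)+\epsilon$. By Theorem 1, the algorithm generates an entire list on $H$. By Lemma 4, its expected cost on some $H_g$ is at least $(td+1)\ell/2\ge t\ell/(32\gamma)$. □

## 7. Conclusion and Future Work

For algorithms that discover team actions only through best-response oracles, the delegation value gives the weakest correct stopping condition for computing TMEs. When cost is the number of generated team actions, the best deterministic competitive ratio on nondegenerate games is exactly $t(2^{t-1}+K-2)$. For two team members it is $2K$.

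Our upper bounds do not bound oracle calls or running time, and our lower bounds do not apply to algorithms that read a description of the game, such as its network. It remains open to close the factor of two for randomized algorithms, and to find the best guarantee when each oracle call is also charged.

## References

Anagnostides, I., Panageas, I., Sandholm, T., and Yan, J. The computational complexity of team zero-sum games. arXiv:2606.16139, 2026.

Bar-Yehuda, R. and Even, S. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2):198–203, 1981.

Basilico, N., Celli, A., De Nittis, G., and Gatti, N. Team-maxmin equilibrium: Efficiency bounds and algorithms. In *AAAI*, pp. 356–362, 2017.

Bruce, R., Hoffmann, M., Krizanc, D., and Raman, R. Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*, 38(4):411–423, 2005.

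Cheng, H.-T. *Algorithms for Partially Observable Markov Decision Processes*. PhD thesis, University of British Columbia, 1988.

Fagin, R., Lotem, A., and Naor, M. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66(4):614–656, 2003.

Hansen, K. A., Hansen, T. D., Miltersen, P. B., and Sørensen, T. B. Approximability and parameterized complexity of minmax values. In *WINE*, pp. 684–695, 2008.

McMahan, H. B., Gordon, G. J., and Blum, A. Planning in the presence of cost functions controlled by an adversary. In *ICML*, pp. 536–543, 2003.

Monderer, D. and Tennenholtz, M. Strong mediated equilibrium. *Artificial Intelligence*, 173(1):180–195, 2009.

von Stengel, B. and Koller, D. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1-2):309–321, 1997.

Zhang, B. H. and Sandholm, T. Small Nash equilibrium certificates in very large games. In *NeurIPS*, 2020.

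Zhang, B. H. and Sandholm, T. Exponential lower bounds on the double oracle algorithm in zero-sum games. In *IJCAI*, 2024.

Zhang, Y. and An, B. Converging to team-maxmin equilibria in zero-sum multiplayer games. In *ICML*, 2020.
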